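# Unsampled Clients Can Keep Learning: Optimal Convergence Rates for Wireless Federated Learning with a Limited Uplink

Claude

*Autonomous unpublished manuscript*

In wireless federated learning (FL), every client hears the broadcast model and can compute on it, but only a few can upload. The Clipper framework of Xu, Liang, Boudreau, and Sokun operates in this way, and the leading term of its convergence bound grows with the inverse sampling probabilities. We show that this dependence can be removed, and we determine the cost of sampling that remains. Under weaker assumptions and with no additional gradient evaluations or transmissions, a new aggregation rule attains the leading term of full participation for arbitrary time-varying sampling probabilities. For equally weighted clients we prove a lower bound that matches every term up to a universal constant. It covers all randomized algorithms, uploads of unlimited size, and schedulers that know the loss functions. With $N$ clients, $m$ uploads and $J$ local gradients per round, and gradient variance $\sigma^2$, noise costs on the order of $\sigma^2/(NJ\epsilon^4)+\sigma/(\sqrt{mJ}\,\epsilon^3)$ rounds on non-IID data. We also obtain the optimal rates for IID data and for fading channels with power budgets.

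Additional Key Words and Phrases: federated learning, client sampling, non-convex optimization, minimax complexity

## 1 INTRODUCTION

Federated learning (FL) lets a server train a model on data that stay with $N$ clients [14]. Given weights $p_n>0$ that sum to one and local losses $f_n$, the task is

$$\min_{w\in\mathbb R^d} f(w):=\sum_{n=1}^N p_nf_n(w). \tag{1}$$

For non-convex losses, one seeks an output $\hat w$ with $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon^2$.

Over a wireless network, one broadcast reaches all clients, whereas each upload consumes airtime and energy. Xu et al. [22] therefore let client $n$ upload in round $t$ with a probability $q_n^{(t)}$ that is chosen together with its transmission power. Their design rests on two convergence theorems, for IID and non-IID data. Consider $\beta$-smooth losses, an initial gap $\Delta$, and stochastic gradients with second moments at most $G_n^2$. Even with the best learning rate, the worst-case bound of [22, Theorems 1 and 2] after $T$ rounds is at least of order

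$$\Bigg(\frac{\beta\Delta}{T}\cdot\frac1T\sum_{t=0}^{T-1}\sum_{n=1}^N\frac{p_nG_n^2}{q_n^{(t)}}\Bigg)^{1/2}. \tag{2}$$

In their algorithm Clipper-Unbiased, every client evaluates $J$ stochastic gradients in every round. The work of an unsampled client yields one reported norm and is then discarded. In this work we ask what can be achieved with the same resources when that work is kept. Our contributions are the following.

- We give an aggregation rule, called TwinTrack, whose leading error term is $(\beta\Delta\sum_np_n^2\sigma_n^2/(JT))^{1/2}$, where $\sigma_n\le G_n$ is the noise level. The sampling probabilities appear only in terms of order $T^{-2/3}$ and $T^{-1}$.
- For equally weighted clients with non-IID data, we determine the optimal number of rounds up to a universal constant, with no logarithmic gap. The lower bound allows any scheduling rule, including rules based on gradient norms.
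- We determine the corresponding optimum for IID data. We also show that, under identically distributed fading, a fixed rule that looks only at the channel is order-optimal.

Section 2 reviews earlier results, and Section 3 describes the model and the algorithm. Section 4 states the theorems, Section 5 compares them with known rates, and Section 6 concludes. Proofs are in the appendices.

## 2 RELATED WORK

### 2.1 Client Sampling and Variance Reduction

Norm-based sampling probabilities were studied in [5]. The bounded-gradient assumption was removed for arbitrary probabilities in [17], and partial participation was analyzed under a more general variance condition in [20]. Control variates reduce the effect of data heterogeneity [13], and adding momentum to them gives the rate of SCAFFOLD-M [6]. However, these methods use only the gradients of sampled clients. With $m$ uploads per round they use $mJT$ samples, so the lower bound of [1] keeps $m$ in their leading term.

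### 2.2 Compressed Communication and Lower Bounds

When all clients compute, sampling can be viewed as a compressor. Error feedback with momentum [9] and multi-round compression [12] then give the leading term of full participation. However, their guarantees require at least $N/m$ rounds per descent step, which is the cost of polling every client. MARINA [11] and DASHA [19] lower this to $\sqrt N/m$, using exact gradients or smoothness of the individual samples. Neither is assumed in [22] or here.

For workers with identical data, Shadowheart SGD [18] has a term that is the geometric mean of a noise cost and a compression cost, together with a lower bound for a class of compressed methods. This is the closest precedent for our $\epsilon^{-3}$ term. The work [3] continues that line with communication costs in both directions and also treats heterogeneous workers. Limits of intermittent communication were studied in [21] for convex losses and in [16] for non-convex losses.

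Our algorithm borrows the learned shifts of DIANA [15], the client-side averaging of [9], the forgetting factor of STORM [7], and the correction term of DASHA [19]. Its new element is that the client's shift moves at rate $\gamma$ while the server's copy is corrected at rate $\gamma^2$. Our lower bound builds on randomly rotated chain functions [1, 4] and on splitting a chain among machines [2]. The noiseless terms in our rate are the familiar finite-sum rates [8], and we claim no novelty for them. To our knowledge, the new results are the simultaneous attainment of all terms under bounded variance alone and the matching lower bound for this protocol.

## 3 A FRAMEWORK THAT USES THE WORK OF UNSAMPLED CLIENTS

### 3.1 System Model

We use the protocol of [22, Algorithm 2]. In each round the server broadcasts the model, each client may evaluate $J$ stochastic gradients, and each sampled client may upload one vector. Let $a_n^{(t)}$ indicate that client $n$ is sampled in round $t$. Throughout, $c$ and $C$ denote positive universal constants, and $\asymp$ and $\gtrsim$ hide only such constants.

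**Assumption 1 (Lower boundedness).** *The initial model satisfies $f(w_0)-\inf f\le\Delta$, where $\Delta>0$.*

**Assumption 2 (Smoothness).** *Each $\nabla f_n$ is $\beta$-Lipschitz.*

**Assumption 3 (Stochastic gradients).** *Every query uses an independent mini-batch. At client $n$ and point $w$, the answer has mean $\nabla f_n(w)$ and variance at most $\sigma_n^2$.*

**Assumption 4 (Dissimilarity).** *For all $w$ and $n$, $\|\nabla f_n(w)-\nabla f(w)\|\le\zeta_n$.*

**Assumption 5 (Sampling).** *Given the history before the draw in round $t$, the indicators $a_n^{(t)}$ are independent with known means $q_n^{(t)}$. These means may depend on that history, and $q_n^{(t)}\ge\underline q_n^{(t)}$ for deterministic numbers $\underline q_n^{(t)}>0$.*

**Remark 1.** The hypotheses of [22, Theorem 2] imply Assumptions 1–4 with $\sigma_n=G_n$ and $\zeta_n=G_n+\sum_ip_iG_i$. Those of [22, Theorem 1] imply them with $f_n=f$ and $\zeta_n=0$. For a prescribed schedule we take $\underline q=q$.

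### 3.2 Computing and Upload Phases

We group rounds into phases of two kinds. In a *computing phase* of length $\ell$, each client averages $J\ell$ stochastic gradients at the current model, and nobody uploads. In an *upload phase* of length $\ell$, client $n$ holds a fixed vector $d_n$ and sends it whenever it is sampled. The server forms $X_nd_n$, where

$$X_n=\frac1\ell\sum_{t\in\text{phase}}\frac{a_n^{(t)}}{q_n^{(t)}}. \tag{3}$$

A client that is never sampled has $X_n=0$, so the server waits for no one.

### 3.3 TwinTrack Algorithm

Client $n$ keeps a running gradient estimate $v_n$, which it updates whether or not it is sampled. The server keeps an approximate copy $\hat v_n$, which the client can reproduce.

**Algorithm 1: TwinTrack**

*Input:* phase length $b$, number of epochs $K$, and gains $\gamma_n\in(0,\frac12]$ and $\alpha_n,\kappa_n\ge0$ with $\alpha_n+\gamma_n\kappa_n=\gamma_n^2$.

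1. Run a computing phase of length $Kb$ at $w_0$ to obtain $v_{n,0}$. Send these vectors in an upload phase of length $Kb$, and set $\hat v_{n,0}=X_nv_{n,0}$.
2. For $k=0,\dots,K-1$, run a computing phase of length $b$ at $w_k$ to obtain $g_{n,k}$. Then run an upload phase of length $b$ with
$$d_{n,k}=g_{n,k}-v_{n,k}+\kappa_n(v_{n,k}-\hat v_{n,k}).$$
With the weights $X_{n,k}$ from (3), set
$$\hat g_k=\sum_np_n(\hat v_{n,k}+X_{n,k}d_{n,k}),\qquad w_{k+1}=w_k-\frac{\hat g_k}{2\beta},$$
$$v_{n,k+1}=(1-\alpha_n)v_{n,k}+\gamma_n(g_{n,k}-v_{n,k}),$$
$$\hat v_{n,k+1}=(1-\alpha_n)\hat v_{n,k}+\gamma_nX_{n,k}d_{n,k}.$$

*Output:* $\hat w$, drawn uniformly from $w_0,\dots,w_{K-1}$.

Each sampling error enters $\hat v_n-v_n$ with weight $\gamma_n$ and persists for about $\gamma_n^{-2}$ epochs. The accumulated mismatch therefore has the variance of a single error. Meanwhile the fresh gradient enters $\hat g_k$ with full weight, so the slow averaging causes no lag.

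## 4 CONVERGENCE ANALYSIS AND CASE STUDIES

### 4.1 Case One: Arbitrary Sampling Probabilities

Let $\theta=\beta\Delta/T$ and $V_0=\sum_np_n^2\sigma_n^2/J$. Define

$$\Omega=\frac1T\sum_{t,n}\frac{p_n^2}{\underline q_n^{(t)}},\qquad V_1=\frac1T\sum_{t,n}\frac{p_n^2\sigma_n^2}{J\underline q_n^{(t)}},\qquad Z=\frac1T\sum_{t,n}\frac{p_n^2\zeta_n^2}{\underline q_n^{(t)}}.$$

**Theorem 1.** *Suppose Assumptions 1–5 hold. With the settings in Appendix A, TwinTrack uses at most $T$ rounds and has the following guarantees.*

*(a) For every schedule,*

$$\mathbb E\|\nabla f(\hat w)\|^2\le C\Big[\sqrt{\theta V_0}+\theta^{2/3}(V_1+\Omega Z)^{1/3}+\theta(1+\Omega)+\frac ZT\Big]. \tag{4}$$

*(b) If $\underline q_n^{(t)}=\underline q_n$ for all $t$, let $\Lambda=(\sum_np_n^2/\underline q_n^2)^{1/2}$. Then Assumption 4 is needed only at $w_0$, and*

$$\mathbb E\|\nabla f(\hat w)\|^2\le C\Big[\sqrt{\theta V_0}+\theta^{2/3}V_1^{1/3}+\theta(1+\Lambda)+\frac ZT\Big]. \tag{5}$$

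Proof. See Appendix A. □

**Remark 2.** For $p_n=1/N$, $q_n^{(t)}=m/N$, and $\sigma_n=G_n=G$, the leading term of (4) is smaller than (2) by the factor $N\sqrt{J/m}$.

Nothing is lost at short horizons either. For any weights and prescribed schedule with $G_n=G$, put $y=\theta T^{-1}\sum_{t,n}p_n/q_n^{(t)}$, so that (2) equals $G\sqrt y$. Since $y\ge\theta\max\{1,\Omega\}$, the bound (4) is at most
$$C\big[G\sqrt y+(Gy)^{2/3}+y+G^2y/(\beta\Delta)\big].$$
This is $O(G\sqrt y)$ if $G\sqrt y\le\min\{G^2,\beta\Delta\}$. Otherwise the initial model already satisfies $\|\nabla f(w_0)\|^2\le\min\{G^2,2\beta\Delta\}\le2G\sqrt y$.

### 4.2 Case Two: A Budget on the Number of Uploads

We now take $N\ge2$, $p_n=1/N$, $\sigma_n=\sigma$, and $\zeta_n=\zeta$. We compare against all randomized algorithms whose rounds have the following form.

1. The server broadcasts anything it knows.
2. Each client makes $J$ successive queries at points of its choice.
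3. A scheduler, which may know the losses and the whole history, announces a set of clients and $B$ control bits.
4. The announced clients upload everything they know.

The server produces the output, and the expected number of uploads must be at most $mT$ on every instance. The control bits model side information such as the norms reported in Clipper. Their number is arbitrary but does not grow with $d$.

Let $T^*$ be the least $T\ge1$ for which, in every dimension, some such algorithm achieves $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon^2$ on all instances satisfying Assumptions 1–4. Write

$$\nu=\frac{\sigma^2}{J\epsilon^2},\qquad M=\min\Big\{N,\frac{\zeta^2}{\epsilon^2}\Big\}.$$

**Theorem 2 (Non-IID data).** *If $0<m\le N$ and $\epsilon\le c\min\{\zeta,\sqrt{\beta\Delta}\}$, then*

$$T^*\asymp\frac{\beta\Delta}{\epsilon^2}\Big(1+\frac{\sqrt M}{m}+\sqrt{\frac\nu m}+\frac\nu N\Big)+\frac Mm. \tag{6}$$

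*The lower bound holds even if only the uploads of a fixed set $\mathcal N$ of at least $\max\{2,N/2\}$ clients count against the budget.*

**Theorem 3 (IID data).** *If $\zeta=0$, $1\le m\le N$, and $\epsilon\le c\min\{\sigma,\sqrt{\beta\Delta}\}$, then*

$$T^*\asymp1+\frac{\beta\Delta}{\epsilon^2}\min\Big\{\nu,\ 1+\sqrt{\frac\nu m}+\frac\nu N\Big\}. \tag{7}$$

Proof of Theorems 2 and 3. See Appendices B and C. □

**Remark 3.** The hard instances have stochastic gradients bounded by $\sigma+\zeta+C\sqrt{\beta\Delta}$. Hence, when $G^2\ge C\beta\Delta$, these rates are also optimal under exactly the hypotheses of [22], with $\sigma\asymp G$ and, in (6), $\zeta\asymp G$.

### 4.3 Case Three: Fading Channels and Power Budgets

Let the channel gains be IID across clients and rounds and independent of the data. Let $T_{\rm comm}(h,P)$ be the upload time at gain $h$ and power $P\in[0,P_{\max}]$, as in [22]. In expectation and on average over the $T$ rounds, we allow power $\bar P$ per client, airtime $\bar T$ per round, and $m$ uploads per round. The scheduler may know all gains in advance. Power levels count against the budgets and are not used to convey information.

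Define

$$m^*=\sup\big\{N\,\mathbb E[a]:\ \mathbb E[aP]\le\bar P,\ \ N\,\mathbb E[aT_{\rm comm}(h,P)]\le\bar T,\ \ N\,\mathbb E[a]\le m\big\},$$

where the supremum is over randomized rules that map one gain $h$ to $(a,P)\in\{0,1\}\times[0,P_{\max}]$.

**Corollary 1.** *In the setting of Theorem 2, suppose $m^*>0$ and $\zeta^2\le\sqrt N\beta\Delta$. The optimal number of rounds under these budgets is (6) with $m^*$ in place of $m$. TwinTrack attains it when each client applies one fixed rule to its own current gain.*

Proof. See Appendix C. □

The Lyapunov analysis in [22] treats the gradient norms as independent over time, although they depend on earlier decisions. Corollary 1 needs no such approximation and concerns the learning error itself.

## 5 COMPARISON OF ROUND COMPLEXITIES

The table lists guarantees for equal weights and $q_n^{(t)}=m/N$, in units of $\beta\Delta/\epsilon^2$ rounds. Start-up costs are omitted.

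| Method | Guarantee |
|---|---|
| Clipper-Unbiased [22] | at least $NG^2/(m\epsilon^2)$ |
| SCAFFOLD-M [6] | $1+N^{2/3}/m+\nu/m$ |
| Sampling as compression [9, 12] | at least $N/m+\nu/N$ |
| TwinTrack, and the lower bound | $1+\sqrt M/m+\sqrt{\nu/m}+\nu/N$ |

For $m=1$ and $\nu=M=N$, the three earlier guarantees are at least of order $N$, while the optimum is of order $\sqrt N$. Grouping the rounds of SCAFFOLD-M into phases would reduce its noise term but leave the term $N^{2/3}$. When $\nu\ge N^2$, formula (6) shows that one upload per round is as good as full participation, up to a constant.

## 6 CONCLUSION

Keeping the work of unsampled clients removes the sampling probabilities from the leading term of the convergence bound of [22]. For equally weighted clients, the remaining cost of sampling is given by (6) and (7).

The upper bound holds for arbitrary weights and time-varying probabilities, but we do not claim that it is optimal in that generality. The range $0<\zeta<\epsilon/c$ is not characterized, and the lower bounds use high-dimensional instances. We have not optimized constants or run experiments.

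## A PROOF OF THEOREM 1

Let $s_n^2=\sigma_n^2/(Jb)$ and $u_{n,k}=\hat v_{n,k}-v_{n,k}$. Let $\omega_{n,k}=b^{-2}\sum_t1/\underline q_n^{(t)}$, where the sum is over the upload phase of epoch $k$.

**Lemma 1.** *Suppose $\kappa_n^2\omega_{n,k}\le1/4$ for all $n$ and $k$, and*

$$\Gamma:=\max_j\sum_{k>j}\sum_n\frac{p_n^2\omega_{n,k}}{\gamma_n}(1-\gamma_n)^{k-1-j}\le\frac1{96}.$$

*Then*

$$\mathbb E\|\nabla f(\hat w)\|^2\le\frac{8\beta\Delta}K+\frac{2V_0}b+6\sum_np_n^2\mathbb E\|u_{n,0}\|^2+96\max_k\sum_np_n^2\omega_{n,k}\Big(s_n^2+\frac{\alpha_n^2\zeta_n^2}{\gamma_n^2}\Big).$$

Proof. Define
$$\xi_{n,k}=g_{n,k}-\nabla f_n(w_k),\qquad \xi_{n,-1}=v_{n,0}-\nabla f_n(w_0),\qquad e_{n,k}=(X_{n,k}-1)d_{n,k}.$$
All second moments below are finite by induction on $k$.

The variables $a_n^{(t)}/q_n^{(t)}-1$ are martingale differences. They are conditionally uncorrelated across clients and have conditional variance at most $1/\underline q_n^{(t)}$. Since $d_{n,k}$ is fixed before its upload phase,
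$$\mathbb E\|e_{n,k}\|^2\le\omega_{n,k}\mathbb E\|d_{n,k}\|^2.$$
Also $\mathbb E\|\xi_{n,k}\|^2\le s_n^2$ for $k\ge-1$. Each of the vectors $\xi_{n,k}$, $u_{n,0}$, and $e_{n,k}$ has mean zero given the history before its phase, and two from the same phase are conditionally uncorrelated. They are therefore pairwise orthogonal in $L^2$.

*Step 1: the estimation error.* The update rules and $\alpha_n+\gamma_n\kappa_n=\gamma_n^2$ give

$$u_{n,k+1}=(1-\gamma_n^2)u_{n,k}+\gamma_ne_{n,k}, \tag{8}$$

$$\hat g_k-\nabla f(w_k)=\sum_np_n\big(\xi_{n,k}+(1-\kappa_n)u_{n,k}+e_{n,k}\big).$$

By (8), $u_{n,k}$ is a deterministic linear combination of $u_{n,0}$ and the $e_{n,j}$ with $j<k$. Orthogonality and $0\le\kappa_n\le\frac12$ yield

$$\mathbb E\|\hat g_k-\nabla f(w_k)\|^2\le\frac{V_0}b+\sum_np_n^2\big(\mathbb E\|u_{n,k}\|^2+\mathbb E\|e_{n,k}\|^2\big). \tag{9}$$

*Step 2: the mismatch.* In this step and the next, fix a client and drop its index, except on $f_n$. By (8), orthogonality, and $\gamma^2\sum_{i\ge0}(1-\gamma^2)^{2i}\le1$,
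$$\sum_k\mathbb E\|u_k\|^2\le K\,\mathbb E\|u_0\|^2+\sum_k\mathbb E\|e_k\|^2.$$
Since $d_k=g_k-v_k-\kappa u_k$ and $\kappa^2\omega_k\le\frac14$,
$$\mathbb E\|e_k\|^2\le2\omega_k\mathbb E\|g_k-v_k\|^2+\tfrac12\mathbb E\|u_k\|^2.$$
Together, these inequalities give

$$\sum_k\big(\mathbb E\|u_k\|^2+\mathbb E\|e_k\|^2\big)\le3K\,\mathbb E\|u_0\|^2+8\sum_k\omega_k\mathbb E\|g_k-v_k\|^2. \tag{10}$$

*Step 3: local tracking.* Put $\rho=1-\alpha-\gamma\in[0,1-\gamma]$ and
$$z_j=\nabla f_n(w_{j+1})-\nabla f_n(w_j)+\alpha\nabla f_n(w_j).$$
Then $\nabla f_n(w_{k+1})-v_{k+1}=\rho(\nabla f_n(w_k)-v_k)+z_k-\gamma\xi_k$. Unrolling this recursion,

$$g_k-v_k=\Big(\xi_k-\rho^k\xi_{-1}-\gamma\sum_{j<k}\rho^{k-1-j}\xi_j\Big)+\sum_{j<k}\rho^{k-1-j}z_j.$$

By orthogonality, the term in parentheses has second moment at most $(2+\gamma)s^2\le3s^2$.

Let $R_j=\mathbb E[\|\nabla f(w_j)\|^2+\frac12\|\hat g_j\|^2]$. Assumptions 2 and 4 give $\|z_j\|\le\frac12\|\hat g_j\|+\alpha\|\nabla f(w_j)\|+\alpha\zeta$, so $\mathbb E\|z_j\|^2\le3(R_j+\alpha^2\zeta^2)$. Assumption 4 is not used here if $\alpha=0$. By the Cauchy–Schwarz inequality,

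$$\mathbb E\|g_k-v_k\|^2\le6s^2+\frac{6\alpha^2\zeta^2}{\gamma^2}+\frac6\gamma\sum_{j<k}(1-\gamma)^{k-1-j}R_j. \tag{11}$$

*Step 4: descent.* Since $f$ is $\beta$-smooth,
$$4\beta\big(f(w_{k+1})-f(w_k)\big)\le\|\hat g_k-\nabla f(w_k)\|^2-\|\nabla f(w_k)\|^2-\tfrac12\|\hat g_k\|^2.$$
Sum over $k$, take expectations, and apply (9)–(11). With $R=\sum_kR_k$, we obtain

$$R\le4\beta\Delta+\frac{KV_0}b+3K\sum_np_n^2\mathbb E\|u_{n,0}\|^2+48\sum_{k,n}p_n^2\omega_{n,k}\Big(s_n^2+\frac{\alpha_n^2\zeta_n^2}{\gamma_n^2}\Big)+48\Gamma R.$$

The last term is at most $R/2$, and $\mathbb E\|\nabla f(\hat w)\|^2\le R/K$. □

Proof of Theorem 1. Each of $\Omega$, $V_1$, and $Z$ is the time average of a per-round sum. Call a round *admissible* if all three sums are at most six times their averages. By Markov's inequality, at least $T/2$ rounds are admissible. We run the algorithm on these rounds only, with $K=\lfloor T/(8b)\rfloor$, so that it needs $4Kb\le T/2$ of them.

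If $K=0$, we output $w_0$, for which $\|\nabla f(w_0)\|^2\le2\beta\Delta\le16\theta b$. Otherwise $Kb\ge T/16$, and admissibility gives

$$\sum_np_n^2\omega_{n,k}\le\frac{6\Omega}b,\qquad\sum_np_n^2\omega_{n,k}s_n^2\le\frac{6V_1}{b^2},\qquad\sum_np_n^2\omega_{n,k}\zeta_n^2\le\frac{6Z}b.$$

Moreover $\mathbb E\|v_{n,0}\|^2\le2\zeta_n^2+4\beta\Delta+s_n^2$, so

$$\sum_np_n^2\mathbb E\|u_{n,0}\|^2\le\frac6{Kb}\Big(2Z+4\beta\Delta\Omega+\frac{V_1}b\Big)\le C\Big(\frac ZT+\theta\Omega+\frac{V_1}{b^2}\Big). \tag{12}$$

For part (a), let $b\ge b_0:=2304\,\Omega$ and $V:=V_1+\Omega Z$. Choose $\kappa_n=0$ and $\alpha_n=\gamma_n^2=576\,\Omega/b$. Then $\gamma_n\le\frac12$ and $\Gamma\le6\Omega/(b\gamma_n^2)=1/96$.

For part (b), let $b\ge b_0:=768\Lambda$ and $V:=V_1$. Here $\omega_{n,k}=\omega_n=1/(b\underline q_n)$. Choose $\alpha_n=0$ and $\kappa_n=\gamma_n=\frac12(1+\omega_n)^{-1/2}$, so that $\kappa_n^2\omega_n\le\frac14$. The Cauchy–Schwarz inequality gives $\Omega\le\Lambda$, and hence
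$$\Gamma\le\sum_n\frac{p_n^2\omega_n}{\gamma_n^2}=4\Big(\frac\Omega b+\frac{\Lambda^2}{b^2}\Big)\le\frac{8\Lambda}b\le\frac1{96}.$$

In both parts $b\ge\Omega$, so Lemma 1 yields
$$\mathbb E\|\nabla f(\hat w)\|^2\le C\Big(\theta b+\frac{V_0}b+\frac V{b^2}+\frac ZT\Big).$$
Taking $b=\lceil b_0+(V_0/\theta)^{1/2}+(V/\theta)^{1/3}\rceil$ proves (4) and (5). □

## B HARD INSTANCES

The instance is a chain of $L$ blocks with $W$ coordinates each. One stochastic gradient reveals at most one new coordinate. A block becomes accessible only after most of the preceding block has been found.

### B.1 Construction

Split $\mathcal N$ into $H\le|\mathcal N|$ groups whose sizes differ by at most one. Each group has at least $N/(4H)$ members. Let $W$ be a multiple of $H$, and split $[W]$ into sets $I_1,\dots,I_H$ of equal size. If $H=1$, we require $\mathcal N=[N]$ and $W$ even.

A client in group $g$, of size $N_g$, is assigned the vector $\mathbf c_n=(N/N_g)\mathbf 1_{I_g}\in\mathbb R^W$. A *sample* of this client is $\mathbf c=(N/N_g)(W/H)\mathbf e_i$, with $i$ uniform in $I_g$. Clients outside $\mathcal N$ have $\mathbf c=\mathbf c_n=0$. Thus $\mathbb E\,\mathbf c=\mathbf c_n$, $\frac1N\sum_n\mathbf c_n=\mathbf 1$, and

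$$\|\mathbf c_n-\mathbf 1\|_1\le5W,\qquad\|\mathbf c_n-\mathbf 1\|_\infty\le4H,\qquad\|\mathbf c-\mathbf c_n\|_1\le8W. \tag{13}$$

Fix the following smooth functions on $\mathbb R$.

- The function $\phi$ is odd, with $0\le\phi'\le1$, $\phi(y)=y$ on $[-0.9,0.9]$, and $\phi'=0$ outside $[-1,1]$. In particular $|\phi|\le1$.
- The function $\phi_-$ equals $\phi(y)-y$ for $y\le0$ and zero for $y\ge0$. It is nonnegative.
- The function $\psi$ is nondecreasing, equals zero on $(-\infty,0.7]$, and equals one on $[0.8,\infty)$. We set $\Psi(s)=3\psi(s)+\int_0^s\psi$.

For $x=(x_{j,i})\in\mathbb R^{LW}$, write $y=\sqrt Wx$ and $\mu=\sqrt H$. Define

$$s_j=\frac1W\sum_i\phi(y_{j,i}),\qquad\chi_j=(1-\psi(s_j))\prod_{l<j}\psi(s_l),\qquad\pi_j^{\mathbf c}=\frac\mu W\sum_ic_i\,\phi(y_{j,i}/\mu),$$

$$F(x)=5L+\frac1W\sum_{j,i}\phi_-(y_{j,i})-\sum_j\Psi(s_j)-\sum_j\chi_js_j,$$

$$F_{\mathbf c}(x)=\begin{cases}F(x)-\sum_j\chi_j\pi_j^{\mathbf c-\mathbf 1},&L\ge2,\\[2pt]F(x)-\frac1W\sum_i(c_i-1)y_{1,i},&L=1.\end{cases}$$

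Then $F_{\mathbf c}$ is affine in $\mathbf c$, $F_{\mathbf 1}=F\ge0$, and $F(0)=5L$. Let $\vartheta=\sqrt H$ if $L\ge2$, and $\vartheta=1$ if $L=1$.

**Lemma 2.** *At every point, for every client $n$ and each of its samples $\mathbf c$,*
$$\|\nabla^2F_{\mathbf c_n}\|\le C\vartheta,\quad\|\nabla F_{\mathbf c_n}-\nabla F\|\le C\sqrt H,\quad\|\nabla F_{\mathbf c}-\nabla F_{\mathbf c_n}\|\le C\sqrt W,\quad\|\nabla F\|\le C\sqrt L.$$

Proof. Consider $Q(s,\pi)=\sum_j\chi_j\pi_j$ as a function of free variables $s$ and $\pi$, with $\|\pi\|_\infty\le A$. Write $\psi_j=\psi(s_j)$. In independent trials with success probabilities $\psi_j$, the first failure occurs at $j$ with probability $\chi_j$, so $\sum_j\chi_j\le1$. We have

$$\partial_{s_j}Q=\psi'(s_j)\Big(\prod_{l<j}\psi_l\Big)(Q_{j+1}-\pi_j), \tag{14}$$

where $Q_{j+1}$ is the expression $Q$ formed from the indices after $j$, and $|Q_{j+1}|\le A$.

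Since $1-\psi$ is nonnegative with bounded second derivative, $(\psi')^2\le C(1-\psi)$. Hence $\|\nabla_sQ\|^2\le CA^2\sum_j\chi_j\le CA^2$. As $Q$ is linear in $\pi$, this also bounds the operator norm of the mixed Hessian in $(s,\pi)$ by $C$. For $i<j$,
$$(\partial_{s_i}\partial_{s_j}Q)^2\le CA^2(1-\psi_i)(1-\psi_j)\prod_{l<j,\ l\ne i}\psi_l.$$
The factor after $CA^2$ is the probability that the first two failures occur at $i$ and $j$, and these probabilities sum to at most one. The diagonal entries are at most $CA$ in absolute value. Thus $\|\nabla_s^2Q\|\le CA$.

Now let each $\pi_j$ be a function of block $j$ with $|\pi_j|\le A$ and $\|\nabla\pi_j\|\le A$. The blocks are disjoint, $\|\nabla s_j\|\le1$, and $\|\nabla^2s_j\|\le C$. By the chain rule, the gradient of $\sum_j\chi_j\pi_j$ in $x$ has norm at most $CA$. So does its Hessian, if also $\|\nabla^2\pi_j\|\le A$.

Taking $\pi_j=s_j$, and noting that the other terms of $F$ are separable over blocks, gives $\|\nabla^2F\|\le C$ and $\|\nabla F\|\le C\sqrt L$. Next, for any vector $\mathbf c$,
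$$|\pi_j^{\mathbf c}|\le\frac{\mu\|\mathbf c\|_1}W,\qquad\|\nabla\pi_j^{\mathbf c}\|\le\frac{\|\mathbf c\|_2}{\sqrt W},\qquad\|\nabla^2\pi_j^{\mathbf c}\|\le\frac{C\|\mathbf c\|_\infty}\mu.$$
By (13) and $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$, all three are at most $C\sqrt H$ for the vector $\mathbf c_n-\mathbf 1$. The first two are at most $8\sqrt W$ for the vector $\mathbf c-\mathbf c_n$. This proves the claims for $L\ge2$.

For $L=1$, the difference $F_{\mathbf c}-F_{\mathbf c'}$ is linear with gradient norm $\|\mathbf c-\mathbf c'\|_2/\sqrt W$, and the claims follow from (13). □

For $j\in[L]$ and $\mathcal A\subseteq[W]$, let $D(j,\mathcal A)$ consist of all coordinates in blocks before $j$, together with $\{j\}\times\mathcal A$.

**Lemma 3.** *Let $|\mathcal A|\le0.6W$. Let $O$ be the open set on which $|y_{l,i}|<0.1$ for all $(l,i)\notin D(j,\mathcal A)$.*

*(i) If $\mathbf c$ is supported in $\mathcal A$, then on $O$ the function $F_{\mathbf c}$ depends only on the coordinates in $D(j,\mathcal A)$.*

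*(ii) On $O$, $\|\nabla F\|\ge1/5$.*

Proof. On $O$ we have $s_l<0.7$ for all $l\ge j$. Therefore $\Psi(s_l)=0$ for $l\ge j$, $\chi_l=0$ for $l>j$, and $\chi_j$ depends only on earlier blocks. The function $\phi_-$ vanishes at the coordinates outside $D(j,\mathcal A)$. A coordinate $(j,i)$ with $i\notin\mathcal A$ has $c_i=0$. It contributes $-\chi_jy_{j,i}/W$ to $F$ and the opposite amount to $F_{\mathbf c}-F$. This also holds for $L=1$, where $\chi_1=1$ on $O$. This proves (i).

For (ii), let $l$ be the first block with $s_l<0.8$, so that $\psi(s_{l'})=1$ for all $l'<l$. By (14) with $A=1$, the derivative of $\sum_{l'}(\Psi(s_{l'})+\chi_{l'}s_{l'})$ with respect to $s_l$ is at least
$$3\psi'(s_l)+\psi(s_l)+(1-\psi(s_l))-2\psi'(s_l)\ge1.$$
Consequently, whenever $y_{l,i}\le0.9$,
$$-\sqrt W\,\frac{\partial F}{\partial x_{l,i}}\ge\phi'(y_{l,i})-\phi_-'(y_{l,i})=1.$$
Let $r$ be the fraction of such indices $i$. Then $0.9(1-r)-r\le s_l<0.8$, so $\|\nabla F\|^2\ge r>1/19$. □

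### B.2 Rotation and Scaling

Let $U\in\mathbb R^{d\times LW}$ have orthonormal columns. For $R\ge1$, put
$$\varrho(w)=\sqrt{1+\|w\|^2/R^2},\qquad x(w)=\frac{U^\top w}{\varrho(w)},\qquad\tilde F_{\mathbf c}(w)=\varrho(w)F_{\mathbf c}(x(w)).$$
With $\iota=F_{\mathbf c}(x)-\langle\nabla F_{\mathbf c}(x),x\rangle$ and $Y=U-\nabla\varrho\,x^\top$, differentiation gives
$$\nabla\tilde F_{\mathbf c}=U\nabla F_{\mathbf c}(x)+\iota\nabla\varrho,\qquad\nabla^2\tilde F_{\mathbf c}=\varrho^{-1}Y\nabla^2F_{\mathbf c}(x)Y^\top+\iota\nabla^2\varrho.$$
Here $\|w/\varrho\|\le R$, $\|\nabla\varrho\|\le1/R$, $\|\nabla^2\varrho\|\le1/R^2$, and $\|Y\|\le2$.

The function $\iota$ is bounded on $\mathbb R^{LW}$. Indeed, $\phi$, $y\phi'(y)$, and $\phi_-(y)-y\phi_-'(y)$ are bounded, and linear terms contribute zero. Choose $R$, independently of $d$, so that $|\iota|\le R/10$ for the finitely many vectors $\mathbf c$ in use. Lemma 2 then holds for the functions $\tilde F_{\mathbf c}$ with a universal constant $C_1$. Also, $\|\nabla\tilde F_{\mathbf 1}(w)\|\ge1/10$ whenever $x(w)\in O$.

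Set $a=20\epsilon$, $\lambda=C_1\vartheta a/\beta$, and $w_0=0$. Client $n$ has the loss $f_n(w)=a\lambda\tilde F_{\mathbf c_n}(w/\lambda)$, and a query returns $a\nabla\tilde F_{\mathbf c}(w/\lambda)$ for a fresh sample $\mathbf c$. Assumptions 1–4 hold provided that

$$5C_1\vartheta La^2\le\beta\Delta,\qquad\big(C_1\sqrt Ha\le\zeta\ \text{ or }\ H=1\big),\qquad\big(C_1\sqrt Wa\le\sigma\ \text{ or }\ W=H\big). \tag{15}$$

The alternatives are valid because $H=1$ gives $f_n=f$, and $W=H$ gives exact gradients. Furthermore, $\|\nabla f\|\le C_1a\sqrt L\le C\sqrt{\beta\Delta}$, as used in Remark 3.

### B.3 Progress of an Arbitrary Algorithm

**Proposition 1.** *Assume (15), and let*
$$\tau_0=\max\Big\{1,\ \frac H{10m},\ \sqrt{\frac W{10mJ}},\ \frac W{10NJ}\Big\}.$$
*Put $\tau=\tau_0$ if $H\ge2$, and $\tau=\min\{\tau_0,W/J\}$ if $H=1$. If $T\le L\tau/16$ and $d$ is large enough, then for every algorithm of Section 4.2 there is a matrix $U$ with $\mathbb E\|\nabla f(\hat w)\|^2\ge2\epsilon^2$.*

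Proof. Draw $U$ uniformly at random. Divide each round into $J$ steps, in each of which every client makes one query.

*Step 1: stages.* We define stages $j=1,\dots,L$. During a stage, $\mathcal A_n$ is the set of indices that client $n$ has sampled in that stage, including the index of its current query. The set $\mathcal P$ is empty at the start of the stage, and an upload by client $n$ adds $\mathcal A_n$ to it. The stage ends if $|\mathcal P|>W/10$ after the uploads of a round. If $H=1$, it also ends once it has lasted $W/2$ steps.

Call the coordinates in $D(j,\mathcal P)$ *known to the server*, and those in $D(j,\mathcal P\cup\mathcal A_n)$ *known to client $n$*. These sets only grow over time. At every query $|\mathcal A_n|\le W/2$, and hence $|\mathcal P\cup\mathcal A_n|\le0.6W$.

*Step 2: unknown coordinates stay small.* Fix the algorithm's random seed and all sample indices, which are independent of $U$. Fix also a transcript of the announced sets and control bits. There are at most $2^{(N+B)T}$ transcripts, and each determines the stages and the known sets.

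Define a reference run that follows this transcript until stage $L$ ends or the rounds run out. It answers each query after replacing by zero all columns of $U$ unknown to the querying client. The algorithm is extended arbitrarily to inputs that it would never otherwise receive. By induction, each query point of this run is a function of the columns known to that client. Likewise, the output is a function of the columns known to the server.

Given the known columns, any other column is uniform on a unit sphere in a subspace of dimension at least $d-LW$. For a uniform unit vector $u\in\mathbb R^{d'}$ and $\|e\|\le1$, the spherical cap bound gives $\Pr(|\langle u,e\rangle|\ge t)\le2e^{-d't^2/2}$. Since $\|w/\varrho(w)\|\le R$ for every $w$, an unknown coordinate of a query or of the output satisfies
$$\Pr(|y_{l,i}|\ge0.1)\le2\exp\Big(-\frac{d-LW}{200WR^2}\Big).$$

Take a union bound over all transcripts, the at most $NJT+1$ points, and the $LW$ coordinates. For large $d$, with probability at least $3/4$, no such event occurs in any reference run. In that case, Lemma 3(i) and induction show that the true run agrees with the reference run of its own transcript. If stage $L$ has not ended after $T$ rounds, Lemma 3(ii) then gives $\|\nabla f(\hat w)\|\ge a/10=2\epsilon$.

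*Step 3: stages are slow.* Consider a stage that ends through uploads. Suppose it contains $Jt$ steps and $u$ uploads from $\mathcal N$, where $t$ may be fractional. Each upload carries at most $\min\{W/H,Jt\}$ indices, and at most $NJt$ indices are sampled in total. Therefore
$$\frac W{10}<\min\Big\{\frac{uW}H,\ uJt,\ NJt\Big\}.$$
Using also $t+u/m\ge\sqrt{tu/m}$, we obtain
$$t+\frac um\ge\max\Big\{\frac H{10m},\ \sqrt{\frac W{10mJ}},\ \frac W{10NJ}\Big\}.$$
The sum of $t+u/m$ over all stages has expectation at most $2T$, and at most one stage per round ends through uploads. The expected number of such stages is thus at most $2T/\tau_0$. If $H=1$, at most $2JT/W$ further stages end through the step limit.

The expected number of completed stages is therefore at most $4T/\tau\le L/4$. By Markov's inequality, stage $L$ ends with probability at most $1/4$. Together with Step 2, this gives $\|\nabla f(\hat w)\|\ge2\epsilon$ with probability at least $1/2$. The claimed bound holds on average over $U$, and hence for some $U$. □

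## C PROOFS OF THEOREMS 2 AND 3 AND COROLLARY 1

Proof of Theorem 2. For the upper bound, take $q_n^{(t)}=m/N$. Then
$$V_0=\frac{\sigma^2}{NJ},\qquad V_1=\frac{\sigma^2}{mJ},\qquad\Omega=\frac1m,\qquad Z=\frac{\zeta^2}m,\qquad\Lambda=\frac{\sqrt N}m.$$
If $\zeta^2\le N\epsilon^2$, requiring each term in the brackets of (4) to be at most $c\epsilon^2$ gives (6). Otherwise we use part (b) of Theorem 1 and replace the first upload phase by polling each client once, for which we allot $\lceil N/m\rceil$ extra rounds. Then $\hat v_{n,0}=v_{n,0}$, so the left side of (12) vanishes and the term $Z/T$ drops out of (5). This gives (6) with $M=N$.

For the lower bound, apply Proposition 1 twice, each time with
$$L=\max\Big\{1,\Big\lfloor\frac{\beta\Delta}{5C_1\sqrt Ha^2}\Big\rfloor\Big\}\asymp1+\frac{\beta\Delta}{\sqrt H\epsilon^2}.$$
For small enough $c$, both choices below satisfy (15).

First take $H=2$ and $W=2\max\{1,\lfloor\sigma^2/(2C_1^2a^2)\rfloor\}$. Since $W\gtrsim\sigma^2/\epsilon^2$,
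$$T^*\gtrsim\frac{\beta\Delta}{\epsilon^2}\Big(1+\sqrt{\frac\nu m}+\frac\nu N\Big).$$
Next take $W=H=\min\{|\mathcal N|,\lfloor\zeta^2/(C_1a)^2\rfloor\}$. Then $H\ge2$ and $H\asymp M$, so
$$T^*\gtrsim\frac{LH}m\asymp\frac Mm+\frac{\beta\Delta\sqrt M}{m\epsilon^2}.$$
Averaging the two bounds gives (6). □

Proof of Theorem 3. The second expression in the minimum follows from (4) with $Z=0$ and $\Omega\le1$. For the first, one client runs SGD alone and uploads a single iterate. For a $\beta$-smooth loss with gap $\Delta$ and gradient variance $\sigma^2$, a randomly chosen SGD iterate has expected squared gradient norm at most $\epsilon^2$ after $C\beta\Delta(\epsilon^{-2}+\sigma^2\epsilon^{-4})$ steps [10]. Since $\epsilon\le\sigma$, this takes $O(1+\beta\Delta\nu/\epsilon^2)$ rounds.

For the lower bound, apply Proposition 1 with $H=1$, $W=2\lfloor\sigma^2/(2C_1^2a^2)\rfloor$, and $L=\lfloor\beta\Delta/(5C_1a^2)\rfloor$. These satisfy (15), and $W/J\asymp\nu$. □

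Proof of Corollary 1. Consider an algorithm that meets the budgets, run on any instance. Choose a client and a round uniformly at random. The gain, upload indicator, and power of that pair define a rule that is feasible in the definition of $m^*$. The algorithm therefore makes at most $m^*T$ uploads in expectation. The gains are independent of the instance and can be included in the random seed, so the lower bound of Theorem 2 applies with $m^*$.

Conversely, choose a feasible rule with $m':=N\,\mathbb E[a]\ge m^*/2$, and let the clients apply it independently during upload phases. All budgets are met. Assumption 5 holds with $q_n^{(t)}=m'/N$ when the history excludes the current gains. Use (4) if $\zeta^2\le N\epsilon^2$, and (5) otherwise. In the latter case, $\zeta^2\le\sqrt N\beta\Delta$ gives $Z/T\le\theta\Lambda$, so no polling is needed. Both cases give (6) with $m^*$ in place of $m$. □
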